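# What Monotone Confidence Buys: Sharp Thresholds for Blending Near-Optimal Control Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box policy is often blended with model-based advice through a confidence coefficient that may only decrease. We ask what this restriction buys when both policies are near-optimal. Suppose that an optimal policy is blended with a $c$-competitive linear policy on a time-varying linear plant with $n$ states. We first show that the blend can diverge for every $c>\sec^2(\pi/4n)$. We then prove that below this value every confidence schedule is stabilizing and competitive, with a bound that depends on nothing but $n$ and $c$. For monotone schedules the threshold lies between $\sec^2(\pi/(2n+1))$ and $\sec^2(\pi/2n)$, so monotonicity asymptotically quadruples the tolerable excess cost. For time-invariant plants both thresholds equal $\sec^2(\pi/2n)$. The stability guarantees hold locally for nonlinear systems, and no global version holds for nonlinear policies.

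***Keywords—*** Black-box policy, competitive ratio, switching, stability, time-varying systems

## 1 Introduction

Learned controllers are often deployed alongside model-based ones, with the two suggested actions mixed at every step [1, 2, 3]. Li et al. [1] study this arrangement for the system
$$x_{t+1}=Ax_t+Bu_t+f_t(x_t,u_t),\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m, \tag{1}$$
where $A,B$ are known and the residuals $f_t$ are not. Given a black-box policy $\widehat\pi$ and model-based advice $\overline\pi$, the controller applies the *blend*
$$u_t=\lambda_t\widehat\pi_t(x_t)+(1-\lambda_t)\overline\pi_t(x_t),\qquad \lambda_t\in[0,1]. \tag{2}$$

They show that a fixed blend of two stabilizing policies can be unstable, and they propose an adaptive policy in which $\lambda_t$ only decreases. Their counterexample puts no limit on the cost of the second policy. Their stability guarantee for an arbitrary black box rests on $\lambda_t$ reaching zero in finitely many steps. Neither result isolates the effect of monotonicity, which leads to the following question:

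*How close to optimal must two policies be for every blend of them to perform well, and how much does a monotone confidence coefficient relax this requirement?*

**Contributions.** We answer the question for linear policies and linear time-varying residuals of any size. The answer depends only on the state dimension.

**Theorem (Informal).** *Blend an optimal policy with a $c$-competitive linear policy. The blend has a uniformly bounded competitive ratio when $c$ is below the following threshold, but not when $c$ is above it.*

| | Arbitrary $(\lambda_t)$ | Monotone $(\lambda_t)$ |
|---|---|---|
| Time-varying plant | $\sec^2\frac{\pi}{4n}$ | between $\sec^2\frac{\pi}{2n+1}$ and $\sec^2\frac{\pi}{2n}$ |
| Time-invariant plant | $\sec^2\frac{\pi}{2n}$ | $\sec^2\frac{\pi}{2n}$ |

On time-varying plants, the tolerable excess $c-1$ is thus asymptotic to $\pi^2/(16n^2)$ for arbitrary schedules and to $\pi^2/(4n^2)$ for monotone ones. With four states, arbitrary schedules tolerate about $3.96\%$ excess cost, while monotone schedules tolerate between $13.2\%$ and $17.2\%$.

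The positive results also cover two suboptimal policies. The main step is to write a competitive ratio as $\sec^2\theta$ and show that $2n\theta$ bounds an angle between two signals of the closed loop (Lemma 2).

**Related work.**

*Combining model-based and model-free policies.* The competitive ratio bound in [1] requires the residual and the black-box action error to be small relative to system-dependent constants. In [2] the two policies must give close actions, and in [3] the learned policy has a prescribed form. Our closeness hypothesis concerns only the cost of each policy when it runs alone.

*Switching between controllers.* Suitable controller realizations make arbitrary switching stable [4], and online algorithms can learn which controller to use [5, 6]. These works design the switching mechanism. We keep the memoryless rule (2) and let an adversary choose the schedule.

*Geometry of linear quadratic control.* The cost is not star-convex in the gain [7], although it satisfies a modified star-convexity identity [8]. Perturbation bounds such as those in [9] give stable neighborhoods of the optimal gain whose size depends on the system. We know of no earlier published threshold for blending that depends on the dimension alone.

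*Matrix weights and model reduction.* The parametrized Bellman function in Lemma 2, and the device of clearing its determinant, are adapted from Culiuc and Treil [10], who credit the Bellman function idea to Nazarov. Chen [11] proved that a Hardy operator with $n\times n$ matrix weights has norm at most $2n$ times its largest past-to-future norm, and that $2n$ is optimal. That gain bound suggests the order $1/n^2$. Finding the constants and separating the two classes of schedules requires control of the phase, which we measure by the singular angle [12]. Lemma 3 is a dissipation-inequality version of Glover's multiplicative approximation [13]; see also [14]. Our examples use widely separated time scales, a classical way to show that model reduction bounds are tight.

## 2 Background and Model

Let $J_t^\pi(x)=\sum_{r\ge t}(x_r^\top Qx_r+u_r^\top Ru_r)$ be the cost of a policy $\pi$ started from $x_t=x$. Let $\mathsf{OPT}_t(x)$ be the optimal cost when the residuals are known, and put $\mathsf{Reg}^\pi_t(x)=J^\pi_t(x)-\mathsf{OPT}_t(x)$. Unless stated otherwise, we make two assumptions.

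**Assumption 1 (Linearity).** The residuals are linear, so that (1) reads $x_{t+1}=A_tx_t+B_tu_t$. The policies are $\widehat\pi_t(x)=-\widehat K_tx$ and $\overline\pi_t(x)=-\overline K_tx$.

**Assumption 2 (Stabilizability and costs).** There are $\sigma,p>0$ with $Q,R\succeq\sigma I$ and $\mathsf{OPT}_t(x)\le p|x|^2$ for all $t,x$.

The problem is *time-invariant* if $A_t,B_t,\widehat K_t,\overline K_t$ do not depend on $t$.

**Confidence schedules.** A schedule is any sequence $(\lambda_t)$ in $[0,1]$. Our bounds hold for every sequence in the stated class. They therefore also cover coefficients computed online from the trajectory, as in [1, Algorithm 1].

**Performance metrics.** We measure competitiveness on the plant at hand, from every starting point.

**Definition 1.** A policy is *$c$-competitive* if $J_t^\pi(x)\le c\,\mathsf{OPT}_t(x)$ for all $t$ and $x$.

**Definition 2.** Fix $n$, a class of problems and a class of schedules. The *blending threshold* is the supremum of those $c$ for which there is a single $C<\infty$ with the following property: every blend of an optimal policy and a $c$-competitive policy, within these classes, is $C$-competitive.

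The table in Section 1 lists these thresholds, with $\sec^2(\pi/2)=\infty$. It follows from Theorems 1–3.

## 3 Warm-up: Blending with an Optimal Policy Can Fail

Our negative results hold even when one of the two policies is exactly optimal. They are proved in Appendix C.

**Theorem 1.**

*(a) Let $n\ge1$ and $c>\sec^2(\pi/4n)$. There are a single-input plant and a $c$-competitive linear policy $\overline\pi$, both of period two, such that alternating between $\overline\pi$ and the optimal policy makes some trajectory grow exponentially.*

*(b) Let $n\ge2$ and $c>\sec^2(\pi/2n)$. There are a time-invariant two-input plant and a nominal model whose linear quadratic regulator $\overline\pi$ is $c$-competitive on that plant, such that blending $\overline\pi$ with the optimal policy at $\lambda_t\equiv\frac12$ makes some trajectory grow exponentially.*

*(c) Let $c>1$. There are a system (1) with $n=m=2$ and $f_t\equiv0$, and a smooth nonlinear $c$-competitive policy, whose blend with the optimal policy at $\lambda_t\equiv\frac12$ has a nonzero equilibrium.*

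Part (b) applies to the adaptive policy of [1]. Run it with an optimal black box, input coefficient $\lambda'=\frac12$ and step size $\alpha$. As $\alpha\to0$, its schedule tends to $(1,\frac12,\frac12,\dots)$. The optimal closed loop in our example is invertible, so by Fatou's lemma the cost from a suitable initial state tends to infinity. A single hard switch to $\overline\pi$, in contrast, is $c$-competitive whenever it occurs.

Part (c) explains Assumption 1. For nonlinear policies, no competitive ratio above one guarantees global stability.

## 4 Blending Below the Threshold

Suppose that $\widehat\pi$ is $\sec^2\widehat\theta$-competitive and $\overline\pi$ is $\sec^2\overline\theta$-competitive, with $\widehat\theta,\overline\theta\in[0,\pi/2)$. Put
$$\theta=\widehat\theta+\overline\theta .$$

**Arbitrary schedules.** The first guarantee compares regrets from each initial state.

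**Theorem 2.** *Let $\nu=2n$ in general, and $\nu=n$ if the problem is time-invariant. If $\nu\theta<\pi/2$, then for every schedule the blend $\pi$ satisfies*
$$\sqrt{\mathsf{Reg}^\pi_t(x)}\le\frac{\sqrt{\mathsf{Reg}^{\widehat\pi}_t(x)}+\sqrt{\mathsf{Reg}^{\overline\pi}_t(x)}}{\cos(\nu\theta)}\qquad\text{for all }t,x.$$
*In particular, it is $\big(1+\tan^2\theta/\cos^2(\nu\theta)\big)$-competitive.*

**Monotone schedules.** A monotone schedule recovers almost the whole time-invariant range, however fast the plant varies.

**Theorem 3.** *Suppose $\theta\le\pi/(2n+1)$. Then $\delta:=\pi-2n\theta-n\log\sec\theta$ is positive, and every blend with a monotone schedule is $(1+C_\delta\tan^2\theta)$-competitive. The constant $C_\delta$ depends only on $\delta$.*

The factor of two between the angles in these theorems has a geometric source. At each time, the discrepancies $u_t-\widehat\pi_t(x_t)$ and $u_t-\overline\pi_t(x_t)$ point in opposite directions. An arbitrary schedule can give the two sequences disjoint supports, so the angle between them can be as small as $\pi/2$. A monotone schedule splits into boundedly many stretches. On each stretch, either one sequence is negligible or the angle is close to $\pi$. The proofs are in Appendix D.

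**Stability.** Both theorems give local stability for nonlinear systems. The proof is in Appendix E.

**Corollary 1.** *Drop Assumption 1. Suppose that $f_t,\widehat\pi_t,\overline\pi_t$ vanish at the origin and are differentiable there, uniformly in $t$ and with bounded Jacobians. Suppose that the linearized plant satisfies Assumption 2, and that the two policies have the above competitive ratios from all states near the origin.*

*If $\theta$ satisfies the hypothesis of Theorem 2 or Theorem 3, then there are $r,C>0$ and $\gamma<1$ such that $|x_t|\le C\gamma^t|x_0|$ for all $|x_0|\le r$ and all schedules covered by that theorem. Under Assumption 1, one can take $r=\infty$.*

## 5 Concluding Remarks

In the sense of Definition 2, monotone confidence buys nothing on a time-invariant plant. On a time-varying plant it asymptotically quadruples the tolerable excess cost.

Two constants remain undetermined. The monotone time-varying threshold is known only up to replacing $2n$ by $2n+1$. Also, our sharpness examples have one optimal policy, so the conditions on $\widehat\theta+\overline\theta$ may be improvable when both angles are positive.

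## A Notation and Supplementary Definitions

A *window* is a finite interval of times $[t_0,t_1)$. We write $|\cdot|$ for the Euclidean norm at one time. For sequences on a window, $\|\cdot\|$ is the $\ell^2$ norm and $\angle(\cdot,\cdot)\in[0,\pi]$ is the corresponding angle. Angles between nonzero vectors satisfy the triangle inequality.

**Normal form.** By Assumption 2, the finite-horizon Riccati solutions increase to bounded matrices $P_t\succeq Q$, and $\mathsf{OPT}_t(x)=x^\top P_tx$. Let $K^*_t$ be the optimal gain and $H_t=R+B_t^\top P_{t+1}B_t$. Set
$$z_t=P_t^{1/2}x_t,\qquad \eta_t=H_t^{1/2}(u_t+K_t^*x_t).$$
The dynamics take the form $z_{t+1}=F_tz_t+E_t\eta_t$. Completing the square in the Riccati recursion shows that the stage cost equals $|z_t|^2+|\eta_t|^2-|z_{t+1}|^2$. Hence
$$|F_tz+E_t\eta|^2\le|z|^2+|\eta|^2\qquad\text{for all }z,\eta. \tag{3}$$
Moreover, the regret of any trajectory is $\sum_t|\eta_t|^2$. Indeed, finite cost forces $z_t\to0$, and infinite cost forces this sum to diverge.

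A linear policy $\pi$ has the form $\eta_t=-\Delta_tz_t$. If it is $\sec^2\vartheta$-competitive and $\tau=\tan\vartheta$, then its regret from $(t,z)$ is $z^\top X_tz$, where
$$0\preceq X_t\preceq\tau^2I,\qquad X_t=\Delta_t^\top\Delta_t+(F_t-E_t\Delta_t)^\top X_{t+1}(F_t-E_t\Delta_t). \tag{4}$$

**Comparison signals.** Take any trajectory $(z,\eta)$ on a window, and let $(z^\pi,\eta^\pi)$ be the trajectory of $\pi$ from the same state $z_{t_0}$. Put
$$w=z-z^\pi,\qquad \xi=\eta-\eta^\pi,\qquad v_t=H_t^{1/2}(u_t-\pi_t(x_t)).$$
Then
$$w_{t_0}=0,\qquad w_{t+1}=F_tw_t+E_t\xi_t,\qquad v_t=\xi_t+\Delta_tw_t. \tag{5}$$
By induction on $t$, a solution of (5) has $\xi=0$ if and only if $v=0$.

## B Useful Lemmas

We use two classical inequalities [15, §5.1].

- *Bernstein–Szegő.* A real trigonometric polynomial $T$ of degree at most $N$ with $|T|\le M$ satisfies $T'^2+N^2T^2\le N^2M^2$. Thus $|T'|\le NM$, and $\arcsin(T/M)$ is $N$-Lipschitz.
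- *Chebyshev.* A real polynomial of degree at most $N$ that is bounded by $M$ on $[-1,1]$ is bounded by $M\cosh(N\operatorname{arccosh}|u|)$ at every $|u|\ge1$.

**Lemma 1.** *Let $0<\vartheta\le\pi/(2n+1)$ and $\tau=\tan\vartheta$. Suppose that $(1+\tau^2s)^ng(s)$ is a polynomial of degree at most $n$ with values in a Euclidean space, that $g(1)\ne0$, and that*
$$\|g(s)\|\ge\sqrt s\,\|g(1)\|\quad(0\le s\le1),\qquad \|g(s)\|\le\sqrt s\,\|g(1)\|\quad(s\ge1).$$
*Then, for an absolute constant $\Gamma\geq1$,*
$$\Gamma^{-1}\|g(1)\|\le\|g(0)\|\le\Gamma\|g(1)\|,\qquad \angle(g(0),g(1))\le2n\vartheta .$$

*Proof.* Normalize $\|g(1)\|=1$. Substitute $s=\tan^2\omega/\tau^2$, so that $s=1$ corresponds to $\omega=\vartheta$. Then
$$\frac{s^k}{(1+\tau^2s)^n}=\tau^{-2k}\sin^{2k}\omega\,\cos^{2n-2k}\omega. \tag{6}$$
Since $\vartheta\le\pi/3$ and $n\vartheta<\pi/2$, convexity of $\tan$ gives $n\tau\le3$.

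*Norms.* Let $y=(g(s)-g(1))/(1-s)$ and $Y=\tau^{-1}\tan\omega\cdot y$. The numerator of $y$ has degree at most $n-1$. By (6), both $y$ and $Y$ are $\pi$-periodic trigonometric polynomials in $\omega$ of degree at most $2n$, with $y$ even and $Y$ odd.

For $s\ge4$ we have $\|Y\|\le\sqrt s/(\sqrt s-1)\le2$. So $\|Y\|^2$, a polynomial of degree at most $4n$ in $\cos\omega$, is at most $4$ when $|\cos\omega|\le(1+4\tau^2)^{-1/2}$. Chebyshev's inequality gives, for all $\omega$,
$$\|Y\|^2\le4\cosh(4n\operatorname{arcsinh}2\tau)\le M_0^2,\qquad M_0=2e^{12}.$$
Bernstein's inequality now gives $\|Y\|\le2nM_0|\omega|$, and hence $\|y\|\le2n\tau M_0\le6M_0$. Applying it twice to the even function $y$ gives, for $0\le\omega<\pi/2$,
$$\|y-y(0)\|\le12n^2M_0\omega^2\le108M_0s.$$
Therefore $\|g(0)\|\le1+6M_0$ and $\|g(s)-g(0)\|\le114M_0s$. Taking $\sqrt s=1/(228M_0)$ in the hypothesis yields $\|g(0)\|\ge1/(456M_0)$. So $\Gamma=456M_0$ works.

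*Angle.* Let $\psi=\angle(g(0),g(1))$. Let $g^\perp$ be the component of $g$ orthogonal to $g(0)$, and put
$$G(\omega)=\tau\cot\omega\cdot g^\perp(s).$$
Since $g^\perp(0)=0$, (6) shows that $G$ is an odd $\pi$-periodic trigonometric polynomial of degree at most $2n$. It satisfies
$$G(0)=0,\qquad \|G(\vartheta)\|=\sin\psi,\qquad \|G\|\le1\ \text{ on }[\vartheta,\pi/2].$$
Let $M=\max\|G\|$, attained at some $\omega_*\in[0,\pi/2]$. If $M>0$, then $\arcsin(\langle G,e\rangle/M)$ is $2n$-Lipschitz for every unit vector $e$. The choice $e_*=G(\omega_*)/M$ shows that every such maximizer has $2n\omega_*\ge\pi/2$.

Suppose $\psi<\pi/2$. We may assume $\psi>0$ and $2n\vartheta<\pi/2$. Then $\omega_*>\vartheta$, so $M\le1$. Taking $e$ along $G(\vartheta)$ gives $\sin\psi\le M\sin(2n\vartheta)$. Hence $\psi\le2n\vartheta$.

Suppose $\psi\ge\pi/2$. Then $g(s)\perp g(0)$ for some $s\in(0,1]$, and $\|G\|\ge1$ at that point. So $M\ge1$, and we may take $\omega_*\le\vartheta$. In particular $2n\vartheta\in[\pi/2,\pi)$, and
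$$\arcsin\frac{\langle G(\vartheta),e_*\rangle}{M}\ge\frac\pi2-2n(\vartheta-\omega_*)\ge\pi-2n\vartheta.$$
Thus $\sin\psi\ge\sin(2n\vartheta)$. Both angles lie in $[\pi/2,\pi]$, so $\psi\le2n\vartheta$. ∎

**Lemma 2 (Time-varying angle bound).** *Assume (3) and (4) with $\vartheta\le\pi/(2n+1)$. There are scalar weights $\rho_t\in[1,\sec^{2n}\vartheta]$ such that every solution of (5) with $\xi\ne0$ satisfies*
$$\Gamma^{-1}\|\xi\|\le\|\rho v\|\le\Gamma\|\xi\|,\qquad\angle(\xi,\rho v)\le2n\vartheta .$$

*Proof.* If $\vartheta=0$, then $v=\xi$ and $\rho\equiv1$ works. Otherwise, for $s\ge0$ define
$$V_t=\min_q\big(|w_t-q|^2+s\,q^\top X_tq\big).$$
The minimizer is $q_t=(I+sX_t)^{-1}w_t$. Put $y_t=\Delta_tq_t$.

To bound $V_{t+1}$, use the candidate $q=(F_t-E_t\Delta_t)q_t$. It satisfies $w_{t+1}-q=F_t(w_t-q_t)+E_t(\xi_t+y_t)$. By (3) and (4),
$$V_{t+1}\le V_t+|\xi_t+y_t|^2-s|y_t|^2 .$$
Since $V_{t_0}=0$ and $V_{t_1}\ge0$, summing gives $\|\xi+y\|^2\ge s\|y\|^2$.

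Let $\phi_t(s)=\xi_t+(1-s)y_t$. Then $\phi(0)=v$, $\phi(1)=\xi$, and
$$\|\phi(s)\|^2-s\|\xi\|^2=(1-s)\big(\|\xi+y\|^2-s\|y\|^2\big).$$
So $\phi$ satisfies the two inequalities required in Lemma 1. Its poles depend on $t$, and we move them to a common location. Define
$$r_t(s)=\frac{\det(I+sX_t)}{(1+\tau^2s)^n},\qquad g_t(s)=\frac{r_t(s)}{r_t(1)}\,\phi_t(s).$$
By Cramer's rule, $(1+\tau^2s)^ng(s)$ is a polynomial of degree at most $n$.

Because $0\preceq X_t\preceq\tau^2I$, each $r_t$ is positive and nonincreasing. The factor $r_t(s)/r_t(1)$ is therefore at least one for $s\le1$ and at most one for $s\ge1$, so $g$ inherits both inequalities. Finally, $g(1)=\xi$ and $g(0)=\rho v$, where $\rho_t=1/r_t(1)\in[1,(1+\tau^2)^n]$. Apply Lemma 1. ∎

**Lemma 3 (Time-invariant angle bound).** *Let the plant and a $\sec^2\vartheta$-competitive linear policy be time-invariant, and let $\vartheta<\vartheta'<\pi/2$. There is a matrix $D\in\mathbb R^{m\times m}$ such that, on every window, every solution of (5) with $\xi\ne0$ has $Dv\ne0$ and $\angle(\xi,Dv)\le n\vartheta'$.*

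*Proof.* Consider a linear system with state $w\in\mathbb R^k$, input $v$, output $\xi$ and next state $w^+$. Let $T=\operatorname{diag}(\beta_1,\dots,\beta_k)$ with $\beta_1\ge\dots\ge\beta_k>0$. Call the system *$T$-admissible* if

- (I) $|w^+|^2\le|w|^2+|\xi|^2$ for all $w,v$;
- (II) $|Tw^+|^2+|\xi|^2\le|Tw|^2$ whenever $v=0$.

Regard $v$ as the input of (5). Then (I) is (3). The policy's total cost $z^\top(I+X)z$ does not increase along its own trajectories, so (4) gives (II) with $T^2=X+\varepsilon(I+X)$. After a rotation of the state, and for small $\varepsilon>0$, the system is admissible with all $\beta_i\le\tan\vartheta'$.

*Removing one state.* Put $\beta=\beta_k$, $\kappa=\sqrt{1+\beta^2}$ and $\widetilde T=\operatorname{diag}(\beta_1,\dots,\beta_{k-1})$. Let $N$ be the $(k-1)\times k$ matrix with $N_{ii}=(\beta_i^2-\beta^2)^{1/2}$ and zeros elsewhere, so that $|Tw|^2=|Nw|^2+\beta^2|w|^2$. On triples $\zeta=(w,\widetilde w,v)$ with $\widetilde w\in\mathbb R^{k-1}$, define
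$$q(\zeta)=|\widetilde T\widetilde w-Nw|^2+\beta^2\big(|w|^2+|\xi|^2-|w^+|^2\big),\qquad \mathcal J\zeta=(Nw^+,\kappa\xi).$$
By (I), $q$ is positive semidefinite. By (II), $|\mathcal J\zeta|^2\le q(\zeta)$ on the subspace $Z=\{\widetilde w=0,\ v=0\}$.

Since $q$ is semidefinite, there is a linear projection $\Pi$ onto $Z$ whose kernel is $q$-orthogonal to $Z$. It satisfies $q(\Pi\zeta)\le q(\zeta)$. Define
$$(\widetilde T\widetilde w^+,\widetilde\xi)=\mathcal J(\zeta-\Pi\zeta).$$
The right side vanishes on $Z$, so it depends only on $(\widetilde w,v)$. This defines a system with $k-1$ states. The bound $|\mathcal J\Pi\zeta|^2\le q(\zeta)$ rearranges to
$$S(w^+,\widetilde w^+)-S(w,\widetilde w)\le2\kappa\langle\xi,\widetilde\xi\rangle-|\xi|^2-|\widetilde\xi|^2, \tag{7}$$
where $S(w,\widetilde w)=|\widetilde T\widetilde w-Nw|^2+\beta^2|w|^2$.

*The new system is $\widetilde T$-admissible.* Setting $w=0$ and $v=0$ in (7) gives (II). For (I), a coordinatewise computation shows $\min_wS(w,\widetilde w)=\beta^2|\widetilde w|^2$. Insert the minimizing $w$ in (7), and note that the right side is at most $\beta^2|\widetilde\xi|^2$.

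*The outputs make a small angle.* Drive both systems by the same input from zero states, and sum (7). This gives
$$2\kappa\langle\xi,\widetilde\xi\rangle\ge\|\xi\|^2+\|\widetilde\xi\|^2 .$$
If $\xi\ne0$, it follows that $\widetilde\xi\ne0$ and $\angle(\xi,\widetilde\xi)\le\arccos(1/\kappa)\le\vartheta'$.

After $n$ such steps no state remains, so the output is $Dv$ for a constant matrix $D$. ∎

**Lemma 4.** *Let $\widehat\xi=\eta-\widehat\eta$, $\overline\xi=\eta-\overline\eta$ and $0<\varphi\le\pi/2$. If one of $\widehat\xi,\overline\xi$ is zero, or if $\angle(\widehat\xi,\overline\xi)\ge\varphi$, then $\|\eta\|\le(\|\widehat\eta\|+\|\overline\eta\|)/\sin\varphi$.*

*Proof.* The first case is immediate. In the second,
$$\|\widehat\eta-\overline\eta\|=\|\widehat\xi-\overline\xi\|\ge\sin\varphi\,\max(\|\widehat\xi\|,\|\overline\xi\|)>0.$$
Combine this with Ptolemy's inequality, $\|\eta\|\,\|\widehat\eta-\overline\eta\|\le\|\widehat\eta\|\,\|\overline\xi\|+\|\overline\eta\|\,\|\widehat\xi\|$. ∎

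## C Proof of Theorem 1

We first show that the examples may be built directly in normal form.

**Lemma 5.** *Every periodic sequence $(F_t,E_t)$ with $F_tF_t^\top+E_tE_t^\top\prec I$ is the normal form of a plant of the same period that has $Q=I$, $R=I$ and satisfies Assumption 2.*

*Proof.* The form $|z|^2+|\eta|^2-|F_tz+E_t\eta|^2$ is positive definite. Completing the square in $\eta$ writes it as $|U_tz|^2+|V_t(\eta-L_tz)|^2$ with $U_t,V_t\succ0$. Take $x=U_tz$ and $u=V_t(\eta-L_tz)$ as state and action. The stage costs telescope, so $\eta=0$ is optimal, $\mathsf{OPT}_t=|z|^2$, and the regret is $\sum|\eta_t|^2$. ∎

The next lemma gives continuous-time versions of the examples for (a) and (b).

**Lemma 6.** *Let $(\vartheta,\Lambda)=(\pi/4n,\operatorname{diag}(1,0))$, or let $n\ge2$ and $(\vartheta,\Lambda)=(\pi/2n,\frac12I_2)$. For every $\tau>\tan\vartheta$ there are $\Phi\in\mathbb R^{n\times n}$, $E\in\mathbb R^{n\times2}$, $\Delta\in\mathbb R^{2\times n}$ and $0\prec X\prec\tau^2I$ such that*
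$$\Phi+\Phi^\top+EE^\top\prec0,\qquad(\Phi-E\Delta)^\top X+X(\Phi-E\Delta)+\Delta^\top\Delta\prec0, \tag{8}$$
*and $\Phi-E\Lambda\Delta$ has a positive eigenvalue.*

*Proof. Step 1: a chain of shears.* Write $e(\varphi)=(\cos\varphi,\sin\varphi)^\top$, and set
$$\zeta_k=e(2k\vartheta),\qquad b_k=\sqrt2\,e\big((2k-1)\vartheta\big),\qquad d_k=\sqrt2\tan\vartheta\;e\big((2k-1)\vartheta+\tfrac\pi2\big).$$
Then $b_k^\top d_k=0$ and $\zeta_k=\zeta_{k-1}+d_kb_k^\top\zeta_{k-1}$.

Let $E_0$ have rows $b_k^\top$, and let $\Delta_0$ have columns $d_k$, for $1\le k\le n$. Let $\Phi_0$ be lower triangular with diagonal $-1$ and entries $(\Phi_0)_{kj}=b_k^\top d_j$ for $j<k$. Then $\Phi_0-E_0\Delta_0$ is upper triangular with diagonal $-1$.

The nonzero vector $z$ with entries $z_k=b_k^\top\zeta_{k-1}=\sqrt2\cos\vartheta$ satisfies
$$\Phi_0z+E_0\zeta_0=0,\qquad \Delta_0z=\zeta_n-\zeta_0.$$
In both cases $\Lambda(\zeta_n-\zeta_0)=-\zeta_0$. Hence $\Phi_0-E_0\Lambda\Delta_0$ is singular.

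*Step 2: separating the time scales.* Let $\Omega=\operatorname{diag}(\varepsilon^{n-1},\dots,\varepsilon,1)$. Put $\Phi=\Omega\Phi_0\Omega$, $E=\Omega E_0$ and $\Delta=\Delta_0\Omega$. Then $\Phi-E\Lambda\Delta$ is still singular, while $\Phi$ and $\Phi-E\Delta$ are Hurwitz.

Let $W$ be the symmetric solution of $\Phi W+W\Phi^\top+EE^\top=0$. For $i\ge j$, the $(i,j)$ entry of this equation, divided by $\Omega_{ii}^2$, reads
$$\sum_{l\le i}\varepsilon^{i-l}(\Phi_0)_{il}W_{lj}+\sum_{l\le j}\varepsilon^{2i-j-l}(\Phi_0)_{jl}W_{il}+\varepsilon^{i-j}b_i^\top b_j=0 .$$
At $\varepsilon=0$ this linear system is nonsingular, with solution $W=I$. So $W\to I$ as $\varepsilon\to0$.

The same computation applies to the lower triangular matrix $(\Phi-E\Delta)^\top$. It shows that the solution of $(\Phi-E\Delta)^\top X+X(\Phi-E\Delta)+\Delta^\top\Delta=0$ tends to $\tan^2\vartheta\cdot I$.

Fix $\varepsilon$ so small that $W,X\succ0$ and $W^{1/2}XW^{1/2}\prec\tau^2I$. Solve both equations again with a small positive multiple of $I$ added to the forcing terms; these inequalities persist. The change of coordinates $z\mapsto W^{-1/2}z$ then gives (8) with $0\prec X\prec\tau^2I$.

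*Step 3: strict instability.* The function $\Delta\mapsto\det(E\Lambda\Delta-\Phi)$ is affine in each entry, hence harmonic. It is positive at $0$ and vanishes at the present $\Delta$. By the minimum principle, it takes negative values arbitrarily nearby. A small perturbation of this kind preserves (8). It also makes the characteristic polynomial of $\Phi-E\Lambda\Delta$ negative at zero, which forces a positive root. ∎

In (a) and (b), apply Lemma 6 with $\tau^2=c-1$, and let $h>0$ be small.

**Proof of (a).** For $j=1,2$, let $E^{(j)}$ be column $j$ of $E$ and let $\Delta^{(j)}$ be row $j$ of $\Delta$. Put
$$\Phi^{(j)}=\tfrac12\Phi+\tfrac14EE^\top-\tfrac12E^{(j)}E^{(j)\top}.$$
Then $\Phi^{(1)}+\Phi^{(2)}=\Phi$, and
$$\Phi^{(j)}+\Phi^{(j)\top}+E^{(j)}E^{(j)\top}=\tfrac12(\Phi+\Phi^\top+EE^\top)\prec0.$$
With $j=1$ at even times and $j=2$ at odd times, define
$$F_t=I+h\Phi^{(j)},\qquad E_t=\sqrt h\,E^{(j)},\qquad\Delta_t=\sqrt h\,\Delta^{(j)}.$$
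Lemma 5 applies for small $h$.

Over any two consecutive steps, the policy $\eta_t=-\Delta_tz_t$ has transition matrix $I+h(\Phi-E\Delta)+O(h^2)$. It incurs regret $h|\Delta z|^2+O(h^2)|z|^2$, which by (8) is at most the decrease in $z^\top Xz$. Its total regret is therefore at most $\tau^2|z|^2$, so it is $c$-competitive.

Now use this policy at even times and the optimal policy at odd times. The two-step transition matrix is $I+h(\Phi-E\Lambda\Delta)+O(h^2)$. For small $h$ it has an eigenvalue of real part greater than one. ∎

**Proof of (b).** Take $F_t=I+h\Phi$, $E_t=\sqrt hE$ and $\Delta_t=\sqrt h\Delta$. As above, Lemma 5 applies and the policy is $c$-competitive. The blend has closed-loop matrix $I+h(\Phi-\frac12E\Delta)$, which has an eigenvalue greater than one.

It remains to realize the policy's gain $K$ as a nominal regulator. Put
$$P=\tfrac43(I+K^\top K),\qquad B=2P^{-1}K^\top,\qquad A=\tfrac12I+BK.$$
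Then $K=B^\top P(A-BK)$ and $P=I+K^\top K+(A-BK)^\top P(A-BK)$. These are the Riccati equations for the nominal model $(A,B)$. ∎

**Proof of (c).** Apply Lemma 5 to $F=(1-h)I_2$ and $E=\sqrt hI_2$, where $0<h<1$. Let $\mathcal B$ be the open ball of radius $\varepsilon\le\frac12$ about $e_1$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth and supported in $\mathcal B$, with $\chi(e_1)=1$. Consider the policy
$$\eta=\sqrt h\,\big(1-\cos\pi\chi(z),\ \sin\pi\chi(z)\big).$$
Its blend with $\eta=0$ at weight $\frac12$ fixes $e_1$.

The policy alone maps $\mathcal B$ to within $\varepsilon$ of the semicircle
$$\mathcal S=\{e_1+h(-\cos\varphi,\sin\varphi):0\le\varphi\le\pi\},$$
and it acts as $(1-h)I$ outside $\mathcal B$. The compact set $\{0\}\cup\bigcup_{k\ge0}(1-h)^k\mathcal S$ misses $e_1$, because $(1\pm h)(1-h)^k\ne1$ for all $k\ge0$. Choose $2\varepsilon$ smaller than the distance from this set to $e_1$.

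Each trajectory of the policy then visits $\mathcal B$ at most once, and only if it starts with $|z|\ge\frac12$. The visit costs regret at most $4h$. So the policy is $(1+16h)$-competitive. ∎

## D Competitive Ratio Analysis

Fix a trajectory of the blend and a window. Form the comparison signals of Appendix A for both policies, marked with hats and bars. With $d_t=H_t^{1/2}(\overline\pi_t(x_t)-\widehat\pi_t(x_t))$, rule (2) gives
$$\widehat v_t=(1-\lambda_t)d_t,\qquad\overline v_t=-\lambda_td_t. \tag{9}$$
If $\widehat\xi$ or $\overline\xi$ vanishes, then $\|\eta\|\le\|\widehat\eta\|+\|\overline\eta\|$, which implies each bound on $\|\eta\|$ below. We therefore assume that both are nonzero.

### D.1 Proof of Theorem 2

In the general case, take the weights from Lemma 2. By (9), $\langle\widehat\rho\,\widehat v,\overline\rho\,\overline v\rangle\le0$. Hence
$$\angle(\widehat\xi,\overline\xi)\ge\pi/2-2n\widehat\theta-2n\overline\theta .$$

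In the time-invariant case, choose $\widehat\theta'>\widehat\theta$ and $\overline\theta'>\overline\theta$ with $n(\widehat\theta'+\overline\theta')<\pi/2$. Take $\widehat D,\overline D$ from Lemma 3.

On a window of length one, (5) gives $\xi=v$. So for every nonzero $d\in\mathbb R^m$, the vectors $\widehat Dd$ and $\overline Dd$ make angles at most $n\widehat\theta'$ and $n\overline\theta'$ with $d$. It follows that $\langle\widehat Dd,\overline Dd\rangle\ge0$.

By (9), $\langle\widehat D\widehat v,\overline D\overline v\rangle\le0$ on the original window. Applying Lemma 3 there, and letting $\widehat\theta'\downarrow\widehat\theta$ and $\overline\theta'\downarrow\overline\theta$, gives $\angle(\widehat\xi,\overline\xi)\ge\pi/2-n\theta$.

In both cases Lemma 4 yields
$$\|\eta\|\le(\|\widehat\eta\|+\|\overline\eta\|)/\cos(\nu\theta).$$
Letting $t_1\to\infty$ proves the regret bound. The competitive ratio follows from
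$$\|\widehat\eta\|+\|\overline\eta\|\le(\tan\widehat\theta+\tan\overline\theta)|z_{t_0}|\le\tan\theta\,|z_{t_0}|. \tag{10}$$
∎

### D.2 Proof of Theorem 3

The case $\theta=0$ is trivial, so let $\theta>0$. The function $\theta^{-2}\log\sec\theta$ is increasing, since its power series has nonnegative coefficients. Using $\theta\le\pi/3$ and $n\theta<\pi/2$, we obtain
$$n\log\sec\theta\le\frac{9\log2}{2\pi}\,\theta<\theta\le\pi-2n\theta .$$
Thus $\delta>0$. The weights of Lemma 2 satisfy
$$\sup_t\widehat\rho_t\cdot\sup_t\overline\rho_t\le(\sec\widehat\theta\sec\overline\theta)^{2n}\le\sec^{2n}\theta<e^{2\pi/3}<9. \tag{11}$$

Let $o_t=\lambda_t/(1-\lambda_t)\in[0,\infty]$ and $\varepsilon=1/(18\Gamma^2)$. Partition $[0,\infty]$ into $[0,\varepsilon]$, $[1/\varepsilon,\infty]$, and intermediate intervals of logarithmic length at most $\delta$. The number $N$ of parts depends only on $\delta$. Since the schedule is monotone, the times at which $o_t$ lies in a given part form an interval, which we call a stretch.

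Consider a window inside one stretch. Put $a=\widehat\rho\,\widehat v$ and $b=-\overline\rho\,\overline v$.

*Extreme stretches.* If $o_t\le\varepsilon$, then $\|b\|\le9\varepsilon\|a\|$ by (9) and (11). Lemma 2 gives
$$\|\overline\xi\|\le9\varepsilon\Gamma^2\|\widehat\xi\|=\tfrac12\|\widehat\xi\|.$$
Hence $\|\overline\xi\|\le\|\widehat\xi-\overline\xi\|=\|\widehat\eta-\overline\eta\|$, and so $\|\eta\|\le2(\|\widehat\eta\|+\|\overline\eta\|)$. The case $o_t\ge1/\varepsilon$ is symmetric.

*Intermediate stretches.* Here $b_t=\mu_ta_t$ with $\mu_t=o_t\overline\rho_t/\widehat\rho_t$. By (11), the values $\log\mu_t$ lie in an interval of length $\ell=\delta+2n\log\sec\theta$.

The curve $r\mapsto(\mu_t^ra_t)_t$, for $0\le r\le1$, joins $a$ to $b$. Its angular speed is a weighted standard deviation of $\log\mu_t$, and so is at most $\ell/2$. Therefore $\angle(a,b)\le\ell/2$. By Lemma 2,
$$\angle(\widehat\xi,\overline\xi)\ge\angle(a,-b)-2n\theta\ge\pi-\ell/2-2n\theta=\delta/2 .$$
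Lemma 4 gives $\|\eta\|\le(\|\widehat\eta\|+\|\overline\eta\|)/\sin(\delta/2)$.

*Combining the stretches.* Put $C_1=4/\sin^2(\delta/2)$. By (10), a stretch that starts at $t_0$ contributes regret at most $C_1\tan^2\theta\,|z_{t_0}|^2$. For an infinite stretch, this follows by letting $t_1\to\infty$.

Let $U_t$ be the optimal cost from the initial state plus the regret accumulated before time $t$. By (3), $|z_t|^2\le U_t$. Each stretch therefore multiplies $U_t$ by at most $1+C_1\tan^2\theta$. The total cost is $\lim_tU_t$, so the competitive ratio is at most $(1+C_1\tan^2\theta)^N$. Since $\tan^2\theta\le3$, this is at most $1+C_\delta\tan^2\theta$ with $C_\delta=(1+3C_1)^N$. ∎

## E Stability Analysis

**Proof of Corollary 1.** *Linear systems.* Suppose a linear closed loop is $c$-competitive, and let $J_t$ be its remaining cost along a trajectory. Then
$$\sigma|x_t|^2\le J_t-J_{t+1}\le J_t\le cp|x_t|^2 .$$
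Hence $J_{t+1}\le(1-\sigma/(cp))J_t$. From every starting time $s$,
$$|x_t|\le C_0\gamma_0^{t-s}|x_s|,\qquad C_0^2=\frac{cp}{\sigma},\quad\gamma_0^2=1-\frac{\sigma}{cp}.$$
With Theorems 2 and 3, this proves the claim under Assumption 1.

*Small perturbations.* Suppose a nonlinear closed loop differs from such a linear one by at most $\varepsilon|x|$ on a ball about the origin, where $\gamma_0+C_0\varepsilon<1$. Variation of constants and the discrete Gronwall inequality give
$$|x_t|\le C_0(\gamma_0+C_0\varepsilon)^{t-s}|x_s| \tag{12}$$
up to and including the first exit from the ball. If $|x_s|$ is small enough, there is therefore no exit.

*Competitiveness passes to the linearization.* Let $P_t$ and $K_t^*$ belong to the linearized plant. The gains $K_t^*$ are bounded by Assumption 2. Run them on the nonlinear plant from the state $rx$. By (12) and dominated convergence,
$$\limsup_{r\to0}r^{-2}\mathsf{OPT}_t(rx)\le x^\top P_tx.$$
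For either policy $\pi$, Fatou's lemma shows that its linearization has cost at most $\liminf_{r\to0}r^{-2}J_t^\pi(rx)$ on the linearized plant. So the linearized policies keep their competitive ratios.

Theorem 2 or 3 now applies to the linearized blend, with constants $C_0,\gamma_0$ that do not depend on the schedule. The remainder of the nonlinear blend is $o(|x|)$, uniformly in $t$ and in $\lambda_t\in[0,1]$. Inequality (12) completes the proof. ∎
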